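# Early Stalls and the Large Population Limits of Terminating Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large population heuristic predicts the outcome of a chemical reaction network from the long-time limit of its differential equations. We study this heuristic for population protocols that terminate on all trajectories. For any fixed rate constants, we prove that the prediction lies, at every population, within a bounded number of molecules of an accessible *stalled* state, one in which both reactants of every enabled reaction have bounded counts. Suppose that the terminal states approach a single composition as the population grows. If the network does not stall short of this composition, then the heuristic is correct for all rate constants, and Kurtz's theorem holds uniformly for all time. Otherwise the heuristic can fail. Whether it fails for given rational rate constants is undecidable, although linear programming finds the correct composition in polynomial time.

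## 1 Introduction

A molecular program is usually meant to run on far more molecules than a simulator or model checker can handle. Its designer therefore often replaces the stochastic chemical reaction network by its mass-action ordinary differential equations (ODEs) and reads off the outcome from their long-time behavior. Lathrop, Lutz, Lutz, Potter, and Riley [17] call this the *large population heuristic*. They construct a network $\mathbf N_2$ that ends blue at small populations, red at intermediate populations, and blue at all sufficiently large populations. In their picture of verification, the ODEs describe the last of these three ranges, and the difficulty lies in the middle one.

The usual justification for the heuristic is Kurtz's theorem [15]. However, that theorem fixes a time interval and then lets the population grow, while a terminal state is reached by fixing the population and letting time run. The order matters even for $\mathbf N_2$. We show in Section 5 that the exact solution of its ODEs converges to *red*, whatever the rate constants.

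One might blame the fact that $\mathbf N_2$ needs fairness in order to terminate. The companion network $\mathbf N_1$ of [17] terminates on all trajectories, and its outcome depends on neither the rate constants nor the order of the reactions. This suggests our question. *If a network terminates on all trajectories, and every trajectory at every large population ends red, must its ODEs turn red?* If not, what do they predict?

We work with population protocols, in which every reaction has two reactants and two products. We call a network *terminating* if it terminates on all trajectories at all populations. It has *limit composition* $x^*$ if its accessible terminal states, divided by the population, converge to $x^*$.

The answer turns on *stalled* states. These are states in which both reactants of every enabled reaction have counts bounded independently of the population, so that nothing can happen until two rare molecules meet. Our main theorem (Theorem 4.4) says that the ODEs of a terminating network always predict a stall. At every population, their scaled limit is within a bounded number of molecules of an accessible stalled state. The bound depends on the network and its rate constants, but not on the population.

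It follows that the heuristic is correct, for all rate constants, for every terminating network that has a limit composition and does not stall short of it. For these networks Kurtz's theorem holds uniformly on the whole time axis (Corollary 4.5). The hypotheses concern only the discrete trajectories. They permit states from which all remaining work must be done by a single molecule.

Work that depends on a *pair* of molecules can be missed. In Section 5 we give a terminating network $\mathbf N_3$ with $m+5$ reactions. For $m=34$, and for any rate constants within a factor of $10^8$ of one another,

1. every trajectory at a population below $2^{34}$ ends with all but at most 34 molecules blue;
2. the exact solution of the ODEs converges to a composition that is more than 99% blue; and
3. every trajectory at every population from $2^{34}$ onward ends with all but at most 36 molecules red.

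We also prove that no algorithm decides whether the ODEs of a terminating network with a limit composition and rational rate constants converge to that composition (Theorem 5.5). The limit composition itself, when it exists, is the solution of a linear program (Theorem 3.2). Finally, terminating networks cannot mislead the ODEs as thoroughly as $\mathbf N_2$ does, at least when no initial species reacts with a species of the limit composition. In that case some rate constants, together with an arbitrarily small change in the initial composition, bring the ODEs arbitrarily close to the right answer (Theorem 6.3).

Long-time disagreements between the stochastic and deterministic models are well known [1, 2], and results on agreement typically assume that the ODEs have an attracting equilibrium [4]. The closest work is that of Chen, Doty, Reeves, and Soloveichik [9] and of Vasić et al. [20]. They deduce mass-action convergence from reachability in a *continuous* model, for feedforward networks and for non-competitive networks, respectively. We start from the discrete model and impose neither structural restriction. Our results apply to networks whose continuous models can reach a wrong answer. Stalls are a version of the speed faults of Chen, Cummings, Doty, and Soloveichik [8], who used them to prove lower bounds on time. To our knowledge they have not been connected with the limits of the ODEs.

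## 2 Chemical Reaction Networks

A *chemical reaction network* $\mathbf N$ has finitely many *species* and finitely many *reactions*
$$\rho\equiv A+A'\to E+E',$$
where the four species need not be distinct. We say that $A$ *reacts with* $A'$. We identify each species with a unit vector and write $\nu_\rho=E+E'-A-A'$. The matrix with columns $\nu_\rho$ is $M$, and $|\cdot|$ is the $\ell_1$ norm, so that $|\nu_\rho|\le4$.

A *state* is a vector $q$ of nonnegative integer counts, and its *population* is $|q|$. The reaction $\rho$ is *enabled* in $q$ if $q\ge A+A'$, and its occurrence changes $q$ to $q+\nu_\rho$. A *trajectory* is a sequence of such changes, and a state is *terminal* if it enables no reaction.

A *composition* is a nonnegative real vector of norm 1. Each network comes with a rational *initial composition* $u$. The letter $p$ ranges over the positive integers for which $pu$ is an integer vector. In all our examples $u$ is a single species $Z_0$. A state is *accessible at population $p$* if some trajectory leads to it from $pu$. A sum of accessible states is accessible at the sum of their populations.

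We assume that every species is present in some accessible state. The species with this property are found by closing the support of $u$ under the reactions, and the others can be deleted. By adding states, we obtain accessible states in which all counts are as large as we like.

The network is *terminating* if no state $pu$ has an infinite trajectory. It has *limit composition* $x^*$ if it has an accessible terminal state at every population and
$$\lim_{p\to\infty}\ \max\bigl\{\,|q/p-x^*| : q\text{ is terminal and accessible at population }p\,\bigr\}=0 .$$

A *rank* is a vector $w$ such that $w\cdot\nu_\rho\le-1$ for every reaction $\rho$. The following fact is known [11, 12]. Appendix A gives its short proof.

**Lemma 2.1** (rank lemma). *A network is terminating if and only if it has a rank.*

Now give each reaction a *rate constant* $k_\rho>0$. The stochastic model is the Markov chain $Q_p(t)$ that starts at $pu$, in which $\rho$ occurs at rate $k_\rho q_Aq_{A'}/p$ if $A\ne A'$ and at rate $k_\rho q_A(q_A-1)/p$ if $A=A'$. The deterministic model is
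$$\dot x=\sum_\rho k_\rho\,x_Ax_{A'}\,\nu_\rho,\qquad x(0)=u, \tag{2.1}$$
where $A$ and $A'$ are the reactants of $\rho$. Its solution is a composition for all $t\ge0$. Kurtz's theorem [15] says that, for each finite $T$,
$$\sup_{0\le t\le T}|Q_p(t)/p-x(t)|\to0\quad\text{in probability as }p\to\infty. \tag{2.2}$$

In (2.1), each species is consumed at a rate at most a constant times its own concentration. It is therefore positive for all $t>0$ if it is initially present, or if it is a product of a reaction whose reactants are positive for all $t>0$. Induction gives the following.

**Observation 2.2.** *Every coordinate of $x(t)$ is positive for every $t>0$.*

We write $z_i,b,r,\dots$ for the counts or concentrations of named species $Z_i,B,R,\dots$. The species $B$ is *blue* and $R$ is *red*. For positive integers $m,n$ with $n>m+1$, the network $\mathbf N_1$ of [17] has the reactions
$$\zeta_i\equiv Z_i+Z_i\to\begin{cases}Z_{i+1}+B&(0\le i<m)\\ Z_{i+1}+R&(m\le i<n)\\ Z_n+R&(i=n)\end{cases}\qquad\text{and}\qquad\chi\equiv B+R\to R+R.$$
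The network $\mathbf N_2$ also has $\omega\equiv R+Z_n\to B+Z_n$. By [17, Theorems 3.8 and 4.6], $\mathbf N_1$ is terminating with limit composition $R$, and $\mathbf N_2$ has limit composition $B$. The network $\mathbf N_2$ terminates with probability 1, but it has infinite trajectories when $p\ge2^n$.

## 3 Limit Compositions

In this section we locate the limit composition of a terminating network without using kinetics.

*Notation.* Let
$$P=\{\,u+Mf : f\ge0\text{ and }u+Mf\ge0\,\}.$$
This is a compact convex polytope of compositions. It contains $q/p$ whenever $q$ is accessible at population $p$, and it contains $x(t)$ for all $t$.

The next lemma uses a standard Petri net device, which is to build a reserve of every species and then follow a straight line (see [5, 10]).

**Lemma 3.1.** *There is a constant $C_0$ such that, for every $y\in P$ and every $p$, some state $q$ accessible at population $p$ satisfies $|q-py|\le C_0$.*

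*Proof.* Let $\ell$ be the number of reactions. Fix a state $q_1$, accessible at a population $p_1$, in which every count is at least $2\ell+2$. Let $C_0=2p_1+4\ell$. If $p<p_1$, take $q=pu$.

Otherwise write $y=u+Mf$ with $f\ge0$, and first go from $pu$ to $q_1+(p-p_1)u$. For each reaction $\rho$ and each integer $1\le j\le(p-p_1)f_\rho$, schedule an occurrence of $\rho$ at position $j/f_\rho$. Perform these occurrences in order of position, breaking ties arbitrarily.

Just before an occurrence at position $s$, each $\rho$ has occurred between $sf_\rho-1$ and $sf_\rho$ times in the schedule. Each count thus differs by at most $2\ell$ from the corresponding coordinate of
$$q_1+(p-p_1-s)u+sy\ \ge\ q_1 .$$
Hence all counts are at least 2, and the scheduled reaction is enabled. The final state is within $4\ell$ of $q_1+(p-p_1)y$, which is within $2p_1$ of $py$. $\square$

Linear programs are known to govern the lengths of trajectories in related models [6, 14]. The same idea locates the ends of trajectories.

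**Theorem 3.2.** *Let $\mathbf N$ be terminating, and let $w$ be a rank.*

1. *There is a constant $C$ such that, for every $y$ that minimizes $w\cdot y$ on $P$ and every $p$, some terminal state $q$ accessible at population $p$ satisfies $|q-py|\le C$.*
2. *If $\mathbf N$ has a limit composition $x^*$, then $x^*$ is the unique minimizer, and it can be computed from $\mathbf N$ and $u$ in polynomial time.*

*Proof.* Lemma 3.1 gives an accessible state $q$ within $C_0$ of $py$, so $w\cdot q\le p\,w\cdot y+C_0\|w\|_\infty$. Every state $q'$ accessible at population $p$ has $w\cdot q'\ge p\,w\cdot y$. Thus at most $C_0\|w\|_\infty$ further reactions can occur after $q$, and part 1 holds with $C=C_0(1+4\|w\|_\infty)$.

If $x^*$ exists, then letting $p\to\infty$ in part 1 shows that every minimizer equals $x^*$. One linear program finds a rational rank, and a second minimizes it on $P$. $\square$

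Since $P$ is compact, we have the following consequence.

**Corollary 3.3.** *Let $\mathbf N$ have rank $w$ and limit composition $x^*$. For every $\delta>0$ there is an $\varepsilon>0$ such that every $y\in P$ with $w\cdot y<w\cdot x^*+\varepsilon$ satisfies $|y-x^*|<\delta$.*

## 4 Early Stalls

We now locate the limit of the ODEs. Throughout this section $\mathbf N$ is terminating, $w$ is a rank, and the rate constants are fixed but arbitrary.

**Lemma 4.1.** *If $A$ reacts with $A'$, then $\int_0^\infty x_Ax_{A'}\,dt<\infty$. Moreover, $x(t)$ converges to a point $x^\infty\in P$.*

*Proof.* We have $\frac{d}{dt}(w\cdot x)\le-\sum_\rho k_\rho x_Ax_{A'}$, and $w\cdot x$ is bounded. This proves the first assertion. By (2.1) it follows that $\dot x$ is integrable, and $P$ is closed. $\square$

*Notation.* A species $A$ is *abundant* if $x_A^\infty>0$. It is *lingering* if $\int_0^\infty x_A\,dt=\infty$, and it is *fleeting* otherwise.

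Every abundant species is lingering, but so is a species that decays like $1/t$. Lemma 4.1 immediately gives the following.

**Observation 4.2.** *No abundant species reacts with a lingering species. In particular, a species that reacts with itself is not abundant.*

The next lemma says that the lingering species are able to dispose of all the fleeting ones. Its proof resembles the siphon arguments of [3], with integrability taking the place of convergence to zero.

**Lemma 4.3** (clearing lemma). *The fleeting species can be listed as $F_1,\dots,F_d$ so that, for each $i$, there is a reaction*
$$\gamma_i\equiv F_i+L_i\to E_i+E_i'$$
*in which $L_i$ is lingering and each product is either lingering or among $F_1,\dots,F_{i-1}$.*

*Proof.* Take a maximal list of distinct fleeting species with this property. Let $U$ be the set of fleeting species that it omits, and suppose that $U\neq\emptyset$. Let $\xi(t)$ be the total concentration of the species in $U$, and let $\varphi(t)$ be the total concentration of all fleeting species. Both functions are integrable.

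Consider a reaction that reduces the number of molecules with species in $U$. One of its reactants is in $U$. If the other reactant were lingering, then neither product could be in $U$, and the reaction would extend our list. Hence the other reactant is fleeting. With $K=2\sum_\rho k_\rho$, we therefore have
$$\dot\xi\ge-K\varphi\,\xi .$$
For all $t\ge1$ this gives
$$\xi(t)\ge\xi(1)\exp\Bigl(-K\int_0^\infty\varphi\Bigr).$$
The right-hand side is a positive constant by Observation 2.2, contradicting the integrability of $\xi$. $\square$

A state is *$C$-stalled* if both reactants of every reaction that it enables have counts at most $C$. Terminal states are $C$-stalled for every $C$. We can now prove the main theorem, which does not assume a limit composition.

**Theorem 4.4.** *For every terminating network and every assignment of rate constants, there is a constant $C$ such that, at every population $p$, some accessible $C$-stalled state $q$ satisfies $|q-px^\infty|\le C$.*

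*Proof.* Let $F_i$ and $\gamma_i$ be as in Lemma 4.3, and let $J\ge0$ bound the integrals $\int_0^\infty x_{F_i}\,dt$. Put $H=3^{d+1}(J+C_0)$, and choose $T>0$ so that
$$\int_0^Tx_L\,dt\ge H+C_0$$
for every lingering species $L$. Let $C=C_0+2T+4H$. If $p<T$, then $q=pu$ has the required properties, so assume that $p\ge T$.

1. The point
$$y=\frac1p\Bigl((p-T)\,x^\infty+\int_0^Tx(t)\,dt\Bigr)$$
is an average of points of $P$, so $y\in P$. Also $|py-px^\infty|\le2T$.

2. By Lemma 3.1, some accessible state $q'$ is within $C_0$ of $py$. In $q'$ every lingering species has count at least $H$. Since $x^\infty$ vanishes on the fleeting species, each of these has count at most $J+C_0$.

3. Let $\Psi(q)=\sum_{i=1}^d3^iq_{F_i}$. By (2), $\Psi(q')\le H$. An occurrence of $\gamma_i$ reduces $\Psi$ by at least $3^i-2\cdot3^{i-1}\ge1$.

4. Starting from $q'$, as long as some $F_i$ is present, perform $\gamma_i$. By (3) there are at most $H$ such steps. Each consumes only one lingering molecule, so by (2) the required partner $L_i$ is always present. We reach an accessible state $q$ that contains no fleeting species and satisfies $|q-px^\infty|\le C$.

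5. A reaction enabled in $q$ has two lingering reactants. By Observation 4.2 neither is abundant, so by (4) each has count at most $C$. $\square$

Suppose now that $\mathbf N$ has a limit composition $x^*$. We say that $\mathbf N$ *stalls early* if there are constants $C$ and $\delta>0$ such that, at every sufficiently large population $p$, some accessible $C$-stalled state $q$ has $|q/p-x^*|\ge\delta$. This property does not involve the rate constants.

**Corollary 4.5.** *Let $\mathbf N$ be terminating with limit composition $x^*$, and assume that it does not stall early. Then, for all rate constants, $x^\infty=x^*$ and*
$$\sup_{t\ge0}|Q_p(t)/p-x(t)|\to0\quad\text{in probability as }p\to\infty.$$

*Proof.* If $x^\infty\ne x^*$, then the states given by Theorem 4.4 show that $\mathbf N$ stalls early. Hence $x^\infty=x^*$.

Given $\delta>0$, take $\varepsilon$ as in Corollary 3.3, and choose $T$ with $w\cdot x(T)<w\cdot x^*+\varepsilon$. By (2.2), with probability tending to 1, the process $Q_p/p$ is within $\delta$ of $x$ on $[0,T]$ and satisfies $w\cdot Q_p(T)/p<w\cdot x^*+\varepsilon$. Both processes stay in $P$, and their ranks never increase. On this event both remain within $\delta$ of $x^*$ after time $T$, so they are always within $2\delta$ of each other. $\square$

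**Corollary 4.6.** *Let $\mathbf N$ be terminating with limit composition $x^*$. Suppose that, for some assignment of rate constants and every $\delta>0$, the expected time to come within $\delta p$ of $px^*$ is $o(p)$, uniformly over accessible starting states. Then the conclusions of Corollary 4.5 hold for all rate constants.*

*Proof.* In a $C$-stalled state, the expected wait for the next reaction is at least $p/(C^2\sum_\rho k_\rho)$. Hence $\mathbf N$ does not stall early. $\square$

The network $\mathbf N_1$ does not stall early. Indeed, in a $C$-stalled state with $C\ge1$, every $z_i$ is at most $C$. The equation $\sum_{i\le m}2^iz_i=p$ holds until the first $R$ is produced, and $r$ never decreases. For large $p$ we thus have $r>0$, and the reaction $\chi$ forces $b\le C$.

A smaller example is
$$Z_0+Z_0\to Z_0+B,\qquad Z_0+B\to Z_0+R .$$
Some $Z_0$ always survives, so this network has limit composition $R$ and does not stall early. In the continuous model of [9], by contrast, the first reaction can remove all the $Z_0$ and leave the system blue forever. Moreover, every mixture of $B$ and $R$ is an equilibrium. Corollary 4.5 says in general what can be checked by hand here: the ODEs account for the last surviving molecule.

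## 5 Failures of the Heuristic

This section shows that Corollary 4.5 needs both termination and the absence of early stalls. It then shows that the correctness of the heuristic is undecidable. Here $u=Z_0$.

We begin with $\mathbf N_2$, which has limit composition $B$. The equation $\sum_{i<n}2^iz_i=p$ holds until the first $Z_n$ is produced, and $z_n$ never returns to 0. Hence an accessible $C$-stalled state at a large population has $z_n>0$, and the reaction $\omega$ forces $r\le C$. Thus $\mathbf N_2$ satisfies every hypothesis of Corollary 4.5 except termination.

**Theorem 5.1.** *For all rate constants, and from every initial composition with $z_0>0$, the solution of the ODEs of $\mathbf N_2$ converges to $R$.*

*Proof.* Let $z=\sum_iz_i$. Then $\dot z=-\sum_ik_{\zeta_i}z_i^2\le-cz^2$ for some $c>0$, so $z\to0$. Since $b=1-r-z$,
$$\dot r\ge r\bigl(k_\chi(1-r-z)-k_\omega z\bigr).$$
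For each $0<\delta<1$ we therefore have $\dot r\ge k_\chi r(1-\delta-r)$ for all large $t$. As in Observation 2.2, $r(t)>0$ for $t>0$. Comparison with the logistic equation gives $\liminf r\ge1-\delta$. $\square$

The theorems of [17] are unaffected, but the blue outcome of the numerical integration reported there is not the limit of the exact solution.

To construct early stalls we use the following five reactions, which we call the *engine*.
$$\alpha\equiv G+B\to G_1+G_2,\qquad\beta\equiv G_1+G_2\to G+R,$$
$$\eta_0\equiv G+G\to G+B,\qquad\eta_1\equiv G_1+G_1\to G_1+B,\qquad\eta_2\equiv G_2+G_2\to G_2+B.$$
Each round of $\alpha$ and $\beta$ turns one blue molecule red, and the $\eta$-reactions remove duplicates. The weights
$$w_G=5,\qquad w_{G_1}=w_{G_2}=3,\qquad w_B=2,\qquad w_R=0 \tag{5.1}$$
form a rank for the engine.

*Notation.* Let $\kappa=k_\beta/\sqrt{k_{\eta_1}k_{\eta_2}}$.

**Lemma 5.2.** *Suppose that a network contains the engine, and that its other reactions have none of $G,G_1,G_2$ as reactants and neither of $G_1,G_2$ as products.*

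1. *Every terminal state reached after a $G$ has been produced has $b=0$ and $g+g_1+g_2\le2$.*
2. *If the other reactions supply a total concentration at most $I$ of $G$ in the ODEs, then $\int_0^\infty k_\beta\,g_1g_2\,dt\le\kappa I$.*

*Proof.* Once a $G$ is present, every reaction preserves the conditions $g+g_1\ge1$ and $g+g_2\ge1$. If $g=0$, these conditions enable $\beta$. A terminal state therefore has $g\ge1$, and hence $b=0$ because $\alpha$ is disabled. Since $\beta$ and the $\eta$-reactions are disabled, $g=1$ and $g_1+g_2\le1$.

For part 2, let $i\in\{1,2\}$. The quantity $g+g_i$ starts at 0 and stays nonnegative. No engine reaction increases it, and $\eta_i$ reduces it at rate $k_{\eta_i}g_i^2$. Hence $\int_0^\infty k_{\eta_i}g_i^2\,dt\le I$, and the Cauchy–Schwarz inequality completes the proof. $\square$

Let $m\ge1$, and let $\mathbf N_3$ consist of the engine and the reactions
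$$\zeta_i\equiv Z_i+Z_i\to Z_{i+1}+B\qquad(0\le i<m),$$
where $Z_m$ is another name for $G$. These $\zeta$-reactions are the binary counter of [17].

**Theorem 5.3.** *The network $\mathbf N_3$ is terminating and has the following properties.*

1. *If $p<2^m$, then every accessible terminal state has $r=0$ and $b\ge p-m$.*
2. *If $p\ge2^m$, then every accessible terminal state has $b=0$ and $r\ge p-m-2$.*
3. *In the ODEs, $r(t)\le\kappa2^{-m}$ for all $t$, and $b(t)+r(t)\to1$.*

*Proof.* Giving each $Z_i$ the weight 5 extends (5.1) to a rank. Let $V=\sum_{i<m}2^iz_i$. The reaction $\zeta_{m-1}$ reduces $V$ by $2^m$, and all other reactions preserve it. In a terminal state each of $z_0,\dots,z_{m-1}$ is at most 1, so $V<2^m$.

Since $V=p$ initially, a $G$ is produced on the way to a terminal state if and only if $p\ge2^m$. This gives part 1, and with Lemma 5.2 it gives part 2.

In the ODEs $V=1$ initially, so $\zeta_{m-1}$ supplies a total concentration at most $2^{-m}$ of $G$. Only $\beta$ produces $R$, so Lemma 5.2 gives the bound on $r$. Every species other than $B$ and $R$ reacts with itself, and hence tends to 0 by Observation 4.2. $\square$

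Thus "stalled" cannot be replaced by "terminal" in Theorem 4.4. In the early stalls of $\mathbf N_3$, one $G_1$ and one $G_2$ must find each other among the blue molecules.

General mass-action ODEs are Turing complete [13]. We next show that undecidability persists in terminating networks whose discrete outcome is known in advance. We use the following lemma, which combines techniques of Richardson [19], Laczkovich [16], and Brenig [7]. It is proved in Appendix B.

**Lemma 5.4.** *From an integer polynomial $D$ one can compute an integer $d\ge1$, integers $a_{ij}$ for $0\le i,j\le d$ with $a_{0j}=0$, and positive rationals $\mu_i(0)$ with $\mu_0(0)=1$, such that the solution of*
$$\frac{d\mu_i}{d\tau}=\mu_i\sum_ja_{ij}\mu_j \tag{5.2}$$
*is positive and bounded on $[0,\infty)$, and $\int_0^\infty\mu_1\,d\tau$ is infinite if $D$ has an integer zero and at most $1/7$ otherwise.*

**Theorem 5.5.** *From an integer polynomial $D$ one can compute a terminating network with rational rate constants that has the following properties.*

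1. *At every population, every accessible terminal state has at most three molecules that are not red.*
2. *If $D$ has an integer zero, then $x^\infty=R$.*
3. *If $D$ has no integer zero, then $r(t)<1/100$ for all $t$ in the ODEs.*

*Hence it is undecidable whether $x^\infty=x^*$, even for terminating networks with limit composition $R$ and rational rate constants.*

*Proof.* Take the data of Lemma 5.4 and an integer $c>\max|a_{ij}|$. The species are those of the engine together with $Z_0,Y_0,\dots,Y_d$, which we call *contestants*. We treat $Z_0$ as a mixture of the $Y_i$. To this end, let $s_i(Y_j)$ be 1 if $i=j$ and 0 otherwise, and let
$$s_i(Z_0)=\frac{\mu_i(0)}{\sum_j\mu_j(0)},\qquad c_i(A)=\sum_j(c-a_{ij})\,s_j(A).$$
Then $0<c_i(A)<2c$ for every contestant $A$.

The network contains the engine, with $k_\beta=1/200$ and its other rate constants equal to 1. For all contestants $A,A'$ and all $0\le i\le d$, it also contains the reactions
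$$
\begin{aligned}
A+A'&\to G+A' &&\text{with rate constant }\textstyle\sum_js_j(A)\,c_j(A'),\\
Z_0+A'&\to Y_i+A' &&\text{with rate constant }s_i(Z_0)\,(2c-c_i(A')),\\
A+B&\to A+R &&\text{with rate constant }s_1(A)/100,\text{ if }A\in\{Z_0,Y_1\}.
\end{aligned}
$$
Giving $Z_0$ the weight 7 and each $Y_i$ the weight 6 extends (5.1) to a rank. Any two contestants react, and the last one cannot be removed, so an accessible terminal state has exactly one contestant. If $p\ge2$, a $G$ has then been produced, and Lemma 5.2 gives part 1.

In the ODEs, let $\hat y_i=y_i+s_i(Z_0)z_0$. Consider the reactions of the first two kinds with a fixed catalyst $A'$. They remove $Z_0$ at total rate $2c\,z_0x_{A'}$, so their contribution to the derivative of $\hat y_i$ is
$$x_{A'}\bigl[-c_i(A')y_i+s_i(Z_0)(2c-c_i(A'))z_0-2c\,s_i(Z_0)z_0\bigr]=-x_{A'}\,c_i(A')\,\hat y_i .$$
Summing over $A'$ gives
$$\frac{d\hat y_i}{dt}=-\hat y_i\sum_j(c-a_{ij})\,\hat y_j .$$
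As functions of $\tau(t)=\int_0^t\hat y_0$, the ratios $\hat y_i/\hat y_0$ satisfy (5.2) with the initial values $\mu_i(0)$. Hence $\hat y_i=\mu_i(\tau)\hat y_0$. The $\mu_i$ are bounded, so $d\hat y_0/dt\ge-K\hat y_0^2$ for some constant $K$, whence $\tau(t)\to\infty$. It follows that
$$\int_0^\infty\hat y_1\,dt=\int_0^\infty\mu_1\,d\tau .$$

If $D$ has an integer zero, then this integral is infinite, so $Y_1$ or $Z_0$ is lingering. Both react with $B$, and every species other than $B$ and $R$ reacts with itself. By Observation 4.2, only $R$ is abundant.

If $D$ has no integer zero, then the reactions of the third kind produce a total concentration at most $1/700$ of $R$. The contestants supply a total concentration at most 1 of $G$, so by Lemma 5.2 the engine produces at most $1/200$ more. This proves part 3.

The last assertion follows because no algorithm decides whether an integer polynomial has an integer zero [18]. $\square$

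## 6 Choosing the Rate Constants

The ODEs of $\mathbf N_2$ are wrong for all rate constants, and small changes in the initial composition do not help. The bound for $\mathbf N_3$, on the other hand, says nothing when $\kappa\ge2^m$. We show here that this difference reflects a general property of terminating networks.

Let $\mathbf N$ have rank $w$ and limit composition $x^*$, and let $S$ be the support of $x^*$. Terminal states at large populations contain many molecules of each species in $S$, so no reaction has both reactants in $S$. Call a species *fast* if it reacts with a member of $S$, and *slow* if it is neither fast nor in $S$. Call a reaction *slow* if both its reactants are slow.

We assume in this section that *no fast species is present in $u$*. Each of $\mathbf N_1$, $\mathbf N_2$, and $\mathbf N_3$ satisfies this condition. For each fast species $F$, fix a reaction $\gamma_F$ between $F$ and a member of $S$.

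**Lemma 6.1.** *The fast species can be listed as $F_1,\dots,F_d$ so that every fast product of $\gamma_{F_i}$ is among $F_1,\dots,F_{i-1}$.*

*Proof.* Otherwise there is a cycle of fast species, each of which is a product of the reaction chosen for its predecessor. The sum $\nu$ of the corresponding reaction vectors is nonnegative outside $S$. For small $\theta>0$, the point $x^*+\theta\nu$ then lies in $P$ and has smaller rank than $x^*$, contradicting Theorem 3.2. $\square$

*Notation.* Let $\Pi$ be the linear map that fixes every species that is not fast and satisfies $\Pi F=\Pi(F+\nu_{\gamma_F})$ for every fast $F$.

Lemma 6.1 makes this a valid recursion. The map $\Pi$ runs the chosen reactions to completion. It sends each $\nu_{\gamma_F}$ to 0, and its values vanish on the fast species. By induction along the list, if $v\ge0$, then $\Pi v=v+Mf$ for some $f\ge0$, and $\Pi v\ge v$ on the slow species.

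**Lemma 6.2.** *If $y\in P$ vanishes on the fast species, then $x^*-y$ is a nonnegative combination of the vectors $\Pi\nu_\rho$ with $\rho$ slow.*

*Proof.* Let $\Delta=w\cdot(y-x^*)$, and fix an integer $j$ such that $jx_A^*>2\Delta+1$ for every $A\in S$. Lemma 3.1 gives an accessible state within $C_0$ of $py+jpx^*$ at population $(j+1)p$. By Theorem 3.2, its rank exceeds that of any other accessible state at this population by at most $p\Delta+O(1)$, which bounds the number of further reactions. For large $p$, every species in $S$ therefore remains present on every trajectory from this state.

Follow a trajectory that performs some $\gamma_F$ whenever a fast species $F$ is present, and otherwise performs any enabled reaction. Reactions of the latter kind are slow. The trajectory ends at a terminal state $(j+1)px^*+o(p)$, so its net effect is $p(x^*-y)+o(p)$.

Apply $\Pi$ and divide by $p$. Since $\Pi$ fixes $x^*-y$, this vector is a limit of nonnegative combinations of the stated vectors. A finitely generated cone is closed. $\square$

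**Theorem 6.3.** *Let $\mathbf N$ be terminating with limit composition $x^*$, and assume that no species present in $u$ reacts with a species present in $x^*$. For every $\delta>0$ there are positive rate constants and a composition $u'$ with $|u'-u|<\delta$ such that the solution of the ODEs from $u'$ converges to a point within $\delta$ of $x^*$.*

*Proof.* Choose $v\in P$ with all coordinates positive, and let
$$u'=(1-\theta-\theta^2)\,u+\theta x^*+\theta^2\,\Pi v .$$
For small $\theta>0$, this point lies in $P$ and is within $\delta$ of $u$. It vanishes on the fast species and is positive on all others. By Lemma 6.2, we can write $x^*-u'=\sum_{\rho\text{ slow}}f_\rho\Pi\nu_\rho$ with all $f_\rho\ge0$.

For the moment we allow zero rate constants. Give each slow reaction $\rho$, with reactants $A$ and $A'$, the rate constant $k_\rho=f_\rho/(u'_Au'_{A'})$. Give each $\gamma_F$ a large rate constant $K$, and give all other reactions the rate constant 0. The reduced equation
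$$\dot y=\sum_{\rho\text{ slow}}k_\rho\,y_Ay_{A'}\,\Pi\nu_\rho,\qquad y(0)=u', \tag{6.1}$$
has the solution
$$y(t)=x^*+\frac{u'-x^*}{1+t},$$
because $x^*$ vanishes on the slow species. For some $c>0$, the coordinates of $y(t)$ in $S$ are at least $2c$ for all $t$. Take $\varepsilon$ as in Corollary 3.3, and fix $T$ with $w\cdot y(T)<w\cdot x^*+\varepsilon$.

Let $x(t)$ solve the full ODEs from $u'$, and let $\Psi=\sum_i3^ix_{F_i}$. As long as the coordinates of $x$ in $S$ are at least $c$, Lemma 6.1 gives
$$\dot\Psi\le C_1-\frac{cK}{3}\Psi,$$
where $C_1$ does not depend on $K$. Since $\Psi(0)=0$, we have $\Psi=O(1/K)$, and hence $|x-\Pi x|=O(1/K)$. Since $\Pi\nu_{\gamma_F}=0$, the function $\Pi x$ satisfies (6.1) up to an error $O(1/K)$.

Gronwall's inequality now gives $|x-y|=O(1/K)$ until time $T$ or until a coordinate in $S$ falls to $c$, whichever comes first. For large $K$, this estimate excludes the second possibility and gives
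$$w\cdot x(T)<w\cdot x^*+\varepsilon .$$
By continuous dependence on parameters, the inequality persists when the zero rate constants are replaced by sufficiently small positive ones. The solution stays in $P$, its rank never increases, and it converges as in Lemma 4.1. Corollary 3.3 completes the proof. $\square$

## 7 Implications for Verification

The preceding results give three methods distinct roles in verifying a terminating network at large populations.

### 7.1 Linear Programming

One linear program tests termination, and a second finds a composition of least rank. By Theorem 3.2, this composition is a possible outcome, up to a bounded number of molecules, at every population. If it has a positive fraction of an undesired species, then the design has a real fault.

For example, in $\mathbf N_3$ we have $Z_0+Mf=R$ when $f_{\zeta_i}=2^{-(i+1)}$, $f_{\eta_0}=2^{-m}$, $f_\alpha=f_\beta=1$, and the other entries are 0. A linear program with $m+5$ variables thus finds the red outcome that both small populations and the ODEs can miss. It does not certify that all trajectories agree, and it does not detect behavior confined to a bounded range of populations.

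### 7.2 Differential Equations

An undesired limit of the ODEs also reveals a real feature of a terminating network. By Theorem 4.4, the discrete system can reach a nearby state in which it either stops or waits an expected time $\Omega(p)$ for its next reaction. A desired limit is weaker evidence, since it may mark an early stall. By Theorem 5.5, there is no general algorithm for telling which of these situations the ODEs have found.

### 7.3 Theorem Proving

The proofs in [17] use a rank, some invariants, and a description of the terminal states. Corollary 4.5 asks for one more ingredient, a description of the stalled states. For $\mathbf N_1$ the same invariants supply it. Such a proof verifies the long-time behavior of both the stochastic and the deterministic model, for all rate constants, without any analysis of the particular ODEs.

## 8 Conclusion

For a terminating population protocol, the ODEs find a composition at which the network can stall, and linear programming finds one at which it can stop. When the network has a limit composition and does not stall early, these compositions coincide and the large population heuristic is a theorem.

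Our condition is sufficient, and we have not characterized the networks whose ODEs are correct for all rate constants. The clearing lemma also relies on reactions having two reactants, so reactions of higher order would need a different argument.

We have not been able to remove the change of initial composition from Theorem 6.3. Is there a terminating network with limit composition $R$ whose ODEs, started from exactly $Z_0$, end mostly blue for *every* choice of rate constants?

## A Proof of the Rank Lemma

A rank is bounded on the states of any one population and falls by at least 1 with each reaction, so it excludes infinite trajectories.

If there is no rank, then Gordan's theorem of the alternative gives a nonzero integer vector $f\ge0$ with $Mf=0$. Take an accessible state in which every count is at least $2|f|$. From it, the reactions counted by $f$ can occur in any order, and they return the network to the same state. Repeating them gives an infinite trajectory. $\square$

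## B Proof of Lemma 5.4

Let $D$ have $h$ variables, and let $e\ge1$ be an integer bounding its degree. Define the integer polynomial
$$\Gamma(\theta_0,\dots,\theta_h)=\bigl(\theta_0^e\,D(\theta_1/\theta_0,\dots,\theta_h/\theta_0)\bigr)^2+(\theta_0-3)^2 .$$
If $D$ has an integer zero, then $\Gamma=(\pi-3)^2<1$ at some point of the lattice $\pi\mathbb Z^{h+1}$. Otherwise $\Gamma\ge9$ on this lattice, by the first term when $\theta_0=\pi$ and by the second term when $\theta_0\ne\pi$.

From the coefficients of $\Gamma$, compute positive integers $c_1,c_2$ such that $\Lambda(\theta)=c_1(1+\sum_i\theta_i^2)^{c_2}$ satisfies
$$\Lambda(\theta)\ge2\|\nabla\Gamma(\theta')\|_2\quad\text{whenever }\|\theta-\theta'\|_\infty\le2 .$$
Let $s=(\sum_i\sin^2\theta_i)^{1/2}$ and $\Phi=\Gamma+\Lambda^2s^2$. A lattice point nearest to $\theta$ is within $2s$ of it in Euclidean distance, and within 2 in each coordinate. Hence, if $D$ has no integer zero, then everywhere
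$$\Phi\ge9-\Lambda s+\Lambda^2s^2\ge8 .$$
If $D$ has an integer zero, then $\Phi<1$ on a nonempty open set.

The curve $\theta_i(\lambda)=\lambda\sin(\lambda^{2i+1})$, for $\lambda\ge0$, is dense in $\mathbb R^{h+1}$. To see this, fix a target $(\theta_0^*,\dots,\theta_h^*)$, take $n$ large, and let $I_0=[n,n+2\pi]$. Suppose that $I_i\subseteq I_0$ is an interval of length $2\pi n^{-2i}$. Then $\lambda^{2i+1}$ increases by at least $2\pi$ on $I_i$, so $\theta_i$ takes the value $\theta_i^*$ there. Let $I_{i+1}\subseteq I_i$ be an interval of length $2\pi n^{-2i-2}$ containing such a point. Since $d\theta_i/d\lambda=O(n^{2i+1})$ on $I_0$, we have $\theta_i=\theta_i^*+O(1/n)$ on $I_{i+1}$. On $I_{h+1}$ this holds for all $i$ at once.

Now let $F(\lambda)=\Phi(\theta(\lambda))-1$, so that $F(0)\ge8$. If $D$ has an integer zero, then $F$ has a least positive root $\lambda_1$. Otherwise $F\ge7$ on $[0,\infty)$.

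Let $v_1,v_2,\dots$ be the finitely many functions
$$2+\sin(\lambda^{2i+1}),\qquad2+\cos(\lambda^{2i+1}),\qquad2+\sin\theta_i(\lambda),\qquad2+\cos\theta_i(\lambda).$$
They take values in $[1,3]$ and are integers at $\lambda=0$. The function $F$ and the derivatives $dv_j/d\lambda$ are integer polynomials in $\lambda$ and the $v_j$. Let $\sigma=1/(1+\lambda)$. Choose a positive integer $K$ large enough that substituting $\lambda=\sigma^{-1}-1$ makes $\sigma^KF$ and every $\sigma^KF\,dv_j/d\lambda$ a polynomial in $\sigma$ and the $v_j$.

Define $\lambda(\tau)$ by
$$\frac{d\lambda}{d\tau}=\sigma^KF(\lambda),\qquad\lambda(0)=0 .$$
The right-hand side is smooth and bounded for $\lambda\ge0$. Hence $\lambda(\tau)$ exists for all $\tau\ge0$, is increasing, and stays below $\lambda_1$ if that root exists. The functions
$$\frac{d\log\sigma}{d\tau}=-\sigma^{K+1}F\qquad\text{and}\qquad\frac{d\log v_j}{d\tau}=v_j^{-1}\sigma^KF\,\frac{dv_j}{d\lambda}$$
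are integer combinations of finitely many monomials with a nonnegative exponent of $\sigma$ and integer exponents of the $v_j$.

List these monomials, together with $\mu_0=1$ and $\mu_1=\sigma^{K+2}$, as $\mu_0,\dots,\mu_d$. Each is positive, bounded, and rational at $\tau=0$. The logarithmic derivative of each is an integer combination of the displayed functions. This gives (5.2), with $a_{0j}=0$.

If $D$ has an integer zero, then $\mu_1\ge(1+\lambda_1)^{-K-2}$ for all $\tau$, so its integral is infinite. Otherwise
$$\int_0^\infty\mu_1\,d\tau\le\int_0^\infty\frac{d\lambda}{(1+\lambda)^2F(\lambda)}\le\frac17 .\qquad\square$$
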